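# Direct Supervision for Off-Environment Policy Evaluation with Fewer Samples than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Katdare, Jiang and Driggs-Campbell evaluate a policy from a simulator and real offline data by writing the importance weight as a product. One factor is learned by direct supervision. The other is inferred indirectly, using a weight class and a value class. We ask how far the directly supervised factor can go by itself.

Let $S$ be the number of state-action pairs, and let $\lambda$ be the one-step sim-to-real gap times the square root of the horizon. For small $\lambda$, the minimax error from $n$ real transitions is $\Theta(\lambda)^{k+1}$ when $S^{1-1/k}\ll n\ll S^{1-1/(k+1)}$. Every power of the gap is therefore attainable while almost all states remain unobserved. Without direct supervision, the error stays of order $\lambda$ throughout this range. We also treat large gaps and determine the finite-sample minimax error under uniform coverage, up to universal rescalings. Finally, if the real and simulated dynamics differ by an unknown matrix of rank $\rho$, the threshold for consistent evaluation is $S^{1-1/(2\rho)}$.

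## 1 Introduction

A robot simulator can be run almost without limit, while real transitions are scarce. A real dataset usually misses most of the states that a new policy will visit. Off-policy evaluation (OPE) normally fills in these states with a model of the value function or of the importance weight.

Katdare et al. [1] bring the simulator into marginalized importance sampling (MIS) through the factorization

$$
\frac{d^\pi_{P_{te}}}{\mu}=\underbrace{\frac{d^\pi_{P_{tr}}}{\mu}}_{\beta}\cdot\underbrace{\frac{d^\pi_{P_{te}}}{d^\pi_{P_{tr}}}}_{w}.
$$

Here $\mu$ is the data distribution, and $d^\pi_{P_{tr}}$ and $d^\pi_{P_{te}}$ are the policy's occupancies in the simulator and in reality. Both distributions in $\beta$ can be sampled, so $\beta$ has direct supervision. The factor $w$ is fitted by a minimax problem. Their guarantee needs a critic class that captures the real Q-function and a weight class with small minimax loss.

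Those two requirements concern the unknown real dynamics, whereas $\beta$ is determined by the simulator and the data distribution. This suggests a question. *If we can learn $\beta$, but have no model of $w$ or of the Q-function, how much of the simulator's error can real data remove?*

A single correction term removes the part of the error that is linear in the gap. One might expect further progress to require learning the dynamics. It does not. The correction of order $k$ can be estimated from chains of $k$ real transitions joined by simulated segments, and $n\gg S^{1-1/k}$ transitions supply enough such chains.

The contributions are as follows. (1) We give an estimator that solves $k+1$ evaluation problems in the simulator, and prove matching finite-sample bounds in the gap, horizon, coverage and sample size (Section 4). (2) We locate the sublinear thresholds, for small and large gaps and with learned $\beta$ (Section 5.1). (3) We show that the improvement is impossible without direct supervision (Section 5.2). (4) We find the threshold for consistency under a low-rank mismatch (Section 5.3).

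## 2 Preliminaries

Fix a target policy, and let $\mathcal X$ be the finite set of state-action pairs. The policy turns the simulated and real dynamics into Markov kernels $P$ and $P_*$ on $\mathcal X$. They share an initial distribution $d_0$, a known reward $r:\mathcal X\to[-1,1]$, and a discount factor $\gamma\in[1/2,1)$. Distributions are row vectors. Write

$$
H=\frac{\gamma}{1-\gamma},\qquad G=(I-\gamma P)^{-1},\qquad d=(1-\gamma)d_0G,\qquad \Delta=P_*-P.
$$

Thus $d$ is the simulated occupancy. The quantity to estimate is

$$
J=(1-\gamma)d_0(I-\gamma P_*)^{-1}r .
$$

**Off-environment evaluation:** The learner knows $P,d_0,r,\gamma$. It observes $n$ independent transitions $x_i\sim\mu$, $x_i'\sim P_*(\cdot\mid x_i)$, drawing the next action from the target policy itself. The *minimax risk* of a class of instances is $\inf_{\hat J}\sup\mathbb E|\hat J-J|$.

**Assumption 1 (Sim-to-real gap).** For some $\epsilon\in(0,1]$ and every $x$,

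$$
\chi^2\big(P_*(\cdot\mid x)\,\|\,P(\cdot\mid x)\big)\le\epsilon^2 .
$$

We set $\lambda=\epsilon\sqrt H$. Pairs with $d(x)=0$ are unreachable in both environments, so all functions and operators are restricted to the support of $d$.

**Direct supervision:** Given a class $\mathcal F$ containing $\beta=d/\mu$, the method of Nguyen et al. [2], as used in [1], estimates $\beta$ from $m$ samples by

$$
\hat\beta\in\arg\max_{f\in\mathcal F}\Big\{\mathbb E_d\log f-\frac1m\sum_{i=1}^m f(x_i)\Big\}.\tag{1}
$$

## 3 Related Work

### 3.1 Evaluation with a Simulator

(1) **Operator splitting:** At the population level, the series below is the operator splitting value iteration of Rakhsha et al. [3]. Their contraction factor is proportional to $H$ times the model error. Under Assumption 1 we obtain $\epsilon\sqrt H$, and our main concern is how many terms of the series offline data can determine. (2) **Control variates:** Hemo et al. [4] use a simulator and a state-action density ratio to reduce the variance of temporal-difference gradients.

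### 3.2 Off-Policy Evaluation and Functional Estimation

(1) **MIS:** Minimax methods [5] use weight and critic classes. The recent fitted method of van der Laan and Kallus [6] removes the critic but still models the real occupancy ratio.

(2) **Tabular evaluation:** The sharp guarantees of Yin and Wang [7] and Li et al. [8] apply once the relevant states have been sampled repeatedly. Our variance proof uses a form of the total-variance argument in [8, 9]. We know of no earlier matching bounds for the present problem below one sample per state.

(3) **Higher-order corrections:** These go back to Robins et al. [10], and Shi et al. [11] use them to debias OPE. The closest statistical precedent is Kong and Valiant [12]. They estimate unexplained variance in linear regression with sample sizes of the form $\text{dimension}^{1-1/k}$. Our chain statistics follow the same principle.

(4) **Lower bounds:** We use moment matching [13] and collision arguments [14]. Ma et al. [15] separate known from unknown behavior policies in bandits, and Theorem 5.2 adapts that phenomenon.

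(5) **Low rank:** Sekhari et al. [16] extrapolate expected rewards in low-rank MDPs by a linear recurrence. We apply this idea to the perturbation series.

## 4 Weight Estimator

In this section $\beta$ is known. Section 5 replaces it by (1).

**Expand the second factor:** Let $(x_t)$ be a simulated trajectory started from $d_0$. Let $T$ be independent of it, with $\Pr(T=t)=(1-\gamma)\gamma^t$, so that $x_T\sim d$. Put

$$
\xi_t=\frac{P_*(x_{t+1}\mid x_t)}{P(x_{t+1}\mid x_t)}-1,
$$

and let $e_j(t)$ be the $j$th elementary symmetric polynomial in $\xi_0,\dots,\xi_{t-1}$. The likelihood ratio of the first $t$ steps is $\sum_j e_j(t)$. The part of $w$ of order $j$ in the mismatch is therefore

$$
w_j(x)=\mathbb E[e_j(T)\mid x_T=x].
$$

Since $\mathbb E[\xi_tf(x_{t+1})\mid x_t]=\Delta f(x_t)$, the signed measure with density $w_j$ relative to $d$ is $d(\gamma\Delta G)^j$. Its contribution to the value is

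$$
J_j:=\mathbb E_d[w_jr]=d_0A^jq_0,\qquad A=\gamma G\Delta,\quad q_0=(1-\gamma)Gr .\tag{2}
$$

In particular, $J_0$ is the simulator's prediction.

**Final estimator:** Choose $k\le n/2$. Take disjoint folds $I_1,\dots,I_k$ of sizes

$$
m_j=\left\lceil \frac{n}{8\min\{k,j^2\}}\right\rceil ,
$$

whose total is at most $k+n/3\le n$. Define

$$
(\hat\Delta_jq)(x)=\frac{\beta(x)}{m_j\,d(x)}\sum_{i\in I_j}\mathbf 1\{x_i=x\}\big(q(x_i')-Pq(x)\big),\tag{3}
$$

$$
\hat q_0=q_0,\qquad \hat q_j=\gamma G\hat\Delta_j\hat q_{j-1},\qquad \hat J_{\le k}=\sum_{j=0}^kd_0\hat q_j .
$$

Each $\hat q_j$ is a value function in the simulator. The matrix $\hat\Delta_j$ is zero on every unobserved row, but it is unbiased. Hence $d_0\hat q_j$ is unbiased for $J_j$.

**Sample complexity guarantee:** The finite-sample result uses two coverage parameters.

**Assumption 2 (Coverage).** On the support of $d$, we have $\beta\le B$ and $\mu\ge1/K$.

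Define

$$
\Psi(\lambda,n)=\sup_{k\ge1}\ \min\left\{\lambda^k,\ \sqrt{\frac BK}\left(\frac{kHK}{n}\right)^{k/2}\right\}.
$$

**Theorem 4.1.** *Let $\lambda\le1/2$. Under Assumptions 1 and 2, for $1\le k\le n/2$,*

$$
\sqrt{\mathbb E(\hat J_{\le k}-J)^2}\le\frac{\lambda^{k+1}}{\sqrt{1-\lambda^2}}+40\sqrt{\frac{HB}{n}}\ \max\left\{1,\frac{96kHK}{n}\right\}^{(k-1)/2}.\tag{4}
$$

*If $4\le B\le K$, the minimax risk $\mathfrak R$ over all such instances, with $\beta$ known, satisfies for every $n\ge1$*

$$
\frac1{64}\,\Psi(\lambda/8,\,1400n)\ \le\ \mathfrak R\ \le\ 6\,\Psi(\lambda,\,n/96).\tag{5}
$$

The two entries of the minimum are the size of the $k$th correction and the noise in estimating it. The theorem also identifies when the usual root-$n$ rate begins, including the logarithmic factor.

**Corollary 4.2.** *In the setting of (5), let $\ell=\log(K/B)/\log(1/\lambda)$. There are universal constants $c,C>0$ such that:*

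- *if $n\ge CHK(1+\ell)$, then $\mathfrak R\le C\sqrt{HB/n}$;*
- *if $HK\le n\le cHK\ell$, then $\mathfrak R\ge c\,2^{c\ell}\sqrt{HB/n}$.*

## 5 Fewer Samples than States

We now learn $\beta$, drop the lower bound on $\mu$, and allow large $\lambda$. Fix $\gamma$, $\epsilon$ and $0<b<1<B$. Let $S\to\infty$, with $n=n(S)$. We write $f\ll g$ for $f/g\to0$.

Consider instances with at most $S$ state-action pairs that satisfy Assumption 1 and $b\le\beta\le B$. The following is a finite-class version of the assumptions on $\mathcal F$ in [1].

**Assumption 3 (Direct supervision).** The learner is given a class $\mathcal F\ni\beta$ of functions with values in $[b,B]$. Uniformly over instances, $\log|\mathcal F|=o(n)$.

### 5.1 A Staircase in the Gap

**Theorem 5.1.** *Fix $k\ge1$ and suppose $S^{1-1/k}\ll n\ll S^{1-1/(k+1)}$. Under Assumption 3, every limit point $\mathfrak R_\infty$ of the minimax risk satisfies*

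$$
\begin{aligned}
(\lambda/2)^{k+1}\ &\le\ \mathfrak R_\infty\ \le\ \lambda^{k+1}/\sqrt{1-\lambda^2}&&\text{if }\lambda<1,\\
e^{-(k+1)/\lambda^2}\ &\le\ \mathfrak R_\infty\ \le\ 2e^{-(k+1)/(6\lambda^2)}&&\text{if }\lambda^2\ge1/2.
\end{aligned}
$$

*The upper bounds need only $n\gg S^{1-1/k}$. The lower bounds need only $n\ll S^{1-1/(k+1)}$, and hold with $\mathcal F=\{1\}$.*

For small $\lambda$, the first steps are as follows.

| Real transitions | Order of the minimax error |
|---|---|
| $1\ll n\ll S^{1/2}$ | $\lambda^2$ |
| $S^{1/2}\ll n\ll S^{2/3}$ | $\lambda^3$ |
| $S^{2/3}\ll n\ll S^{3/4}$ | $\lambda^4$ |

For large $\lambda$, a fixed small error costs $S^{1-\Theta(1/(\epsilon^2H))}$ transitions. The exponent is governed by the accumulated mismatch $\epsilon^2H$.

### 5.2 Direct Supervision Is Necessary

**Theorem 5.2.** *Suppose the learner knows only that $b\le\beta\le B$, and that $n\le S^\alpha$ for a fixed $\alpha<1$. Every limit point of the minimax risk is at least $c\min\{\lambda,1\}$, where $c>0$ depends only on $\alpha,b,B$.*

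The simulator alone has error $O(\min\{\lambda,1\})$. Without direct supervision, these sample sizes therefore gain at most a constant factor, even when $\beta$ is known to be within one percent of $1$.

### 5.3 Low-Rank Mismatch

If the mismatch has low rank, the staircase reaches zero after finitely many steps. The factors of the mismatch need not be known.

**Theorem 5.3.** *Fix $\rho\ge1$. Under Assumption 3, restrict to instances with $\operatorname{rank}\Delta\le\rho$. The minimax risk tends to zero if $n\gg S^{1-1/(2\rho)}$. It stays bounded away from zero if $n\ll S^{1-1/(2\rho)}$.*

## 6 Limitations

(1) Computation in the simulator is treated as exact and free, and no experiments are reported. (2) Assumption 1 requires every real transition to be possible in the simulator, so it excludes mismatched deterministic systems. (3) The bounds in (5) match after rescaling $\lambda$ and $n$, which is weaker than matching up to one outer constant. Similarly, Theorem 5.1 brackets the height of each step without computing it. (4) With learned $\beta$, our guarantees are asymptotic.

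## 7 Conclusion and Future Work

The directly supervised factor of [1] suffices to cancel any fixed number of orders of simulator error from a sublinear number of real transitions. Order $k$ costs $S^{1-1/k}$ transitions, and this cannot be improved. It remains open whether the lower bound $(\lambda/2)^{k+1}$ has the correct base, and how many simulator calls an optimal estimator needs.

## References

[1] P. Katdare, N. Jiang, K. Driggs-Campbell. Marginalized importance sampling for off-environment policy evaluation. CoRL, 2023.

[2] X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.

[3] A. Rakhsha, A. Wang, M. Ghavamzadeh, A. Farahmand. Operator splitting value iteration. NeurIPS, 2022.

[4] O. Hemo, I. Sefi, M. Mutti, A. Tamar, K. Levy. Simulation-aided reinforcement learning with control variates. arXiv:2611.12643.

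[5] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

[6] L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

[7] M. Yin, Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. AISTATS, 2020.

[8] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.

[9] M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[10] J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.

[11] C. Shi, R. Wan, V. Chernozhukov, R. Song. Deeply-debiased off-policy interval estimation. ICML, 2021.

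[12] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.

[14] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Comput., 2009.

[15] C. Ma, B. Zhu, J. Jiao, M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. IEEE Trans. Inf. Theory, 2022.

[16] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.

## 8 Appendix

All lower-bound instances have one action. We use Le Cam's inequality in the following form. For data laws $F_\pm$ and numbers $t_\pm$,

$$
\max_\pm\mathbb E_{F_\pm}|\hat J-t_\pm|\ge\tfrac12|t_+-t_-|\,\big(1-\mathrm{TV}(F_+,F_-)\big).\tag{6}
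$$

### 8.1 Three Inequalities

Put $L_k(t)=\sum_{j\le k}e_j(t)$, $\bar L_k(t)=\sum_{j>k}e_j(t)$ and $w_{\le k}=\sum_{j\le k}w_j$. All sums are over $j\ge0$.

**Lemma 8.1.** *The processes $L_k$ and $\bar L_k$ are martingales, and*

$$
\mathbb EL_k(t)^2\le\sum_{j\le k}\binom tj\epsilon^{2j},\qquad \mathbb E\bar L_k(t)^2\le\sum_{j>k}\binom tj\epsilon^{2j}.
$$

*If $\lambda<1$, then $\mathbb EL_k(T)^2\le1/(1-\lambda^2)$ and $|J-\sum_{j\le k}J_j|\le\lambda^{k+1}/\sqrt{1-\lambda^2}$.*

*Proof.* Given the past, $\xi_t$ has mean zero and second moment at most $\epsilon^2$. For every integer $k$,

$$
L_k(t+1)=L_k(t)+\xi_tL_{k-1}(t).
$$

Thus $\mathbb EL_k(t+1)^2\le\mathbb EL_k(t)^2+\epsilon^2\mathbb EL_{k-1}(t)^2$. The same holds for $\bar L$. Induction on $t$ and Pascal's rule give the first two bounds. The others follow from $\mathbb E\binom Tj=H^j$ and $J-\sum_{j\le k}J_j=\mathbb E[r(x_T)\bar L_k(T)]$. ∎

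Write $v_q=P(q^2)-(Pq)^2$. Assumption 1 and Cauchy–Schwarz give $(\Delta q)^2\le\epsilon^2v_q$.

**Lemma 8.2.** *If $q=\gamma Gg$, then $q^2+\gamma Gv_q\le H\gamma G(g^2)$ pointwise.*

*Proof.* We have $q=\gamma Pq+(1-\gamma)Hg$. By convexity,

$$
q^2\le\gamma(Pq)^2+\gamma Hg^2=\gamma P(q^2)-\gamma v_q+\gamma Hg^2 .
$$

Rearrange and apply the nonnegative matrix $G$. ∎

**Lemma 8.3.** *If $\lambda<1$ and $h\ge0$, then*

$$
H\,\mathbb E_d[w_{\le k}^2h]\le\frac{4\|\gamma Gh\|_\infty}{1-\lambda^2}.
$$

*Proof.* This is the usual Carleson embedding argument. Let $Z_t=\max_{s\le t}L_k(s)^2$ and $Z_{-1}=0$. Jensen's inequality and the Markov property give

$$
\begin{aligned}
H\,\mathbb E_d[w_{\le k}^2h]&\le\sum_t\gamma^{t+1}\mathbb E[Z_th(x_t)]\\
&=\sum_s\gamma^s\,\mathbb E\big[(Z_s-Z_{s-1})(\gamma Gh)(x_s)\big]\le\|\gamma Gh\|_\infty\,\mathbb EZ_T .
\end{aligned}
$$

Doob's inequality, applied conditionally on $T$, gives $\mathbb EZ_T\le4\mathbb EL_k(T)^2$. Now use Lemma 8.1. ∎

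### 8.2 Proof of Theorem 4.1: Upper Bounds

**Growth of the iterates.** With expectations taken over the data, define

$$
\bar v_j=\mathbb Ev_{\hat q_j},\qquad \mathcal E_j=\big\|\mathbb E\hat q_j^2+\gamma G\bar v_j\big\|_\infty,
$$

$$
D_{j,x}(x')=\mathbb E\big(\hat q_j(x')-P\hat q_j(x)\big)^2,\qquad h_j(x)=(P_*D_{j,x})(x).
$$

Since $q_0=\gamma G(r/H)$ and $\gamma G\mathbf 1=H\mathbf 1$, Lemma 8.2 gives $\mathcal E_0\le1$.

We have $0\le D_{j,x}\le4\mathcal E_j$ and $(PD_{j,x})(x)=\bar v_j(x)$. By Assumption 1,

$$
h_j\le\bar v_j+\epsilon\sqrt{4\mathcal E_j\bar v_j}\le2\bar v_j+\epsilon^2\mathcal E_j,
\qquad\text{so}\qquad \gamma Gh_j\le3\mathcal E_j.\tag{7}
$$

The fold $I_j$ is independent of $\hat q_{j-1}$, and $\beta/d=1/\mu\le K$. Splitting into squared mean and variance gives

$$
\mathbb E(\hat\Delta_j\hat q_{j-1})^2\le\epsilon^2\bar v_{j-1}+\frac K{m_j}h_{j-1}.
$$

Let $y=\max\{1,96kHK/n\}$. Lemma 8.2 and (7) now yield

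$$
\mathcal E_j\le\Big(\lambda^2+\frac{3HK}{m_j}\Big)\mathcal E_{j-1}\le\frac y2\,\mathcal E_{j-1}.\tag{8}
$$

**Variance of the value.** Put $\zeta_j=(\hat\Delta_j-\Delta)\hat q_{j-1}$, so that $\hat q_j=A\hat q_{j-1}+\gamma G\zeta_j$. The row vector $d_0A^i\gamma G$ has density $Hw_i$ relative to $d$. Unrolling the recursion gives

$$
\hat J_{\le k}-\sum_{j\le k}J_j=\sum_{j=1}^kH\,\mathbb E_d[w_{\le k-j}\,\zeta_j].
$$

These summands are martingale differences with respect to the folds. Given the earlier folds, the $j$th is a centered average of $m_j$ independent terms

$$
H\beta(x_i)\,w_{\le k-j}(x_i)\big(\hat q_{j-1}(x_i')-P\hat q_{j-1}(x_i)\big).
$$

Each term has second moment at most $H^2B\,\mathbb E_d[w_{\le k-j}^2h_{j-1}]$. By Lemma 8.3 and (7), this is at most $16HB\mathcal E_{j-1}$. Using (8) and $1/m_j\le8j^2/n$,

$$
\operatorname{Var}\hat J_{\le k}\le\frac{128HB}{n}\sum_{j=1}^kj^2(y/2)^{j-1}\le\frac{1536HB}{n}\,y^{k-1}.
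$$

Adding the bias from Lemma 8.1 proves (4).

**Choice of order.** Let $s_j=\sqrt{B/K}\,(96jHK/n)^{j/2}$, which tends to infinity with $j$. Let $k+1$ be the first $j\ge1$ with $s_j\ge\lambda^j$. Then $\lambda^{k+1}$ and $s_1,\dots,s_k$ are all at most $\Psi(\lambda,n/96)$.

If $k=0$, output $J_0$ and apply Lemma 8.1. Otherwise $s_k<1$, which forces $n>96k$, so (4) applies. Its right side is at most $1.2\lambda^{k+1}+4.1\max\{s_1,s_k\}$. This proves the upper bound in (5). ∎

### 8.3 Proof of Theorem 4.1: Lower Bound

**Instances.** Set

$$
N=\lceil K/B\rceil\le 2K/B,\qquad \tau^2=\frac{HK}{n},\qquad p=\frac1{2H},\qquad \kappa=\frac p{1-p}\le\frac1H.
$$

Take $N$ disjoint two-state chains, with states $(u,\pm1)$ and rewards $\pm1$. Start at $(u,+1)$ with $u$ uniform. Chain $u$ changes sign with probability $p(1+\theta_u)$, and the simulator has $\theta_u=0$.

The one-step divergence is $\kappa\theta_u^2$, so Assumption 1 holds when all $|\theta_u|\le\lambda$. Solving the Bellman equation gives

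$$
J=\frac1N\sum_u\frac1{2+\theta_u}.
$$

Give each of the $2N\le K$ states mass $1/K$ under $\mu$, and put the rest on an unreachable absorbing state. Then $\beta\le K/N\le B$.

**A two-point bound.** Compare $\theta\equiv0$ with $\theta\equiv a_1:=\min\{\lambda,\tau/(2\sqrt N)\}$. The Kullback–Leibler divergence between the data laws is at most $2Na_1^2/\tau^2\le1/2$. The values differ by at least $a_1/5$. Pinsker's inequality and (6) give

$$
\mathfrak R\ge a_1/20.\tag{9}
$$

**Priors of order $k$.** Fix $k\ge1$ and set

$$
a=\min\Big\{\lambda,\ \sqrt{k\tau^2/(8e)}\,(8N)^{-1/(2k)}\Big\}.
$$

Under prior $\pm$, let $\theta_u=a\cos\varphi_u$, where the $\varphi_u$ are independent with density $(1\pm\cos k\varphi)/(2\pi)$ on $[0,2\pi]$. The Poisson kernel expansion reads

$$
\frac1{2+a\cos\varphi}=\frac1{\sqrt{4-a^2}}\sum_{j\in\mathbb Z}(-z)^{|j|}e^{ij\varphi},\qquad z=\frac a{2+\sqrt{4-a^2}}\ge\frac a4 .
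$$

So the prior means of $J$ differ by at least $(a/4)^k$. Under either prior, $J$ has standard deviation at most $a/(3\sqrt N)$.

**Distance between the data laws.** Condition on the sampled states $x_i$, whose law is the same under both priors. A chain sampled $m$ times produces $m$ sign-change indicators. Their law is $f_\theta^{\otimes m}$, where

$$
f_\theta(1)=p(1+\theta),\qquad f_\theta(0)=(1-p)(1-\kappa\theta).
$$

Let $F_\pm$ be the two mixtures of this law. The average of the priors is symmetric in $\theta$. Pairing $\theta$ with $-\theta$ and using the AM–GM inequality gives

$$
F_++F_-\ge2g^{\otimes m},\qquad g(1)=p\sqrt{1-a^2},\quad g(0)=(1-p)\sqrt{1-\kappa^2a^2}.
$$

Also,

$$
F_+-F_-=\frac1\pi\int_0^{2\pi}e^{ik\varphi}f_{a\cos\varphi}^{\otimes m}\,d\varphi .
$$

The integrand is entire and periodic, so we may replace $\varphi$ by $\varphi+i\log R$ for any $R\ge1$. On this contour $|a\cos\varphi|\le aR$. By Cauchy–Schwarz,

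$$
\sum\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\le\sum\frac{(F_+-F_-)^2}{F_++F_-}\le2R^{-2k}\sup_{\theta\in\mathbb C,\,|\theta|\le aR}\Big(\sum_{y=0}^1\frac{|f_\theta(y)|^2}{g(y)}\Big)^m .
$$

We have $(1-x)^{-1/2}\le1+x$ on $[0,1/4]$, and $p+(1-p)\kappa^2=\kappa$. The inner sum is therefore at most

$$
1+\kappa|\theta|^2+\kappa a^2(1+|\theta|)^2\le1+4a^2R^2/H .
$$

Average over $m\sim\mathrm{Bin}(n,2/K)$, and choose $R^2=k\tau^2/(8a^2)\ge1$. The expected squared Hellinger distance for one chain is at most

$$
2R^{-2k}e^{8a^2R^2/\tau^2}=2\Big(\frac{8ea^2}{k\tau^2}\Big)^k\le\frac1{4N}.
$$

The chains are conditionally independent, and squared Hellinger distance is subadditive over products. The full data laws thus have squared Hellinger distance at most $1/4$, and total variation distance at most $1/2$.

**Combining the bounds.** Apply (6) to the prior means:

$$
\mathfrak R+\frac a{3\sqrt N}\ge\frac14(a/4)^k .
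$$

Since $a/\sqrt N\le\sqrt k\,a_1$, inequality (9) bounds the left side by $(1+7\sqrt k)\mathfrak R\le4\cdot2^k\mathfrak R$. Therefore

$$
\mathfrak R\ge\frac1{16}(a/8)^k\ge\frac1{64}\min\left\{(\lambda/8)^k,\ \sqrt{\frac BK}\Big(\frac{k\tau^2}{512e}\Big)^{k/2}\right\}.
$$

Use $512e<1400$ and take the supremum over $k$. ∎

### 8.4 Proof of Corollary 4.2

Put $\bar n=n/(HK)$. Then $\sqrt{B/K}=\lambda^{\ell/2}$ and $\sqrt{HB/n}=\lambda^{\ell/2}/\sqrt{\bar n}$.

If $\bar n\ge96(1+\ell)$, use (4) with $k=\lfloor\bar n/96\rfloor$. The maximum in (4) equals $1$, and

$$
\lambda^{k+1}\le\lambda^{\ell/2}2^{-\bar n/192}=O(\lambda^{\ell/2}/\sqrt{\bar n}).
$$

If $1\le\bar n\le c\ell$, take $k=\lfloor\ell/16\rfloor$. For small $c$ we have $k/(1400\bar n)\ge4$. Since $\lambda/8\ge\lambda^4$, we also have $(\lambda/8)^k\ge\lambda^{\ell/4}\ge2^k\lambda^{\ell/2}$. So (5) gives $\mathfrak R\ge2^k\lambda^{\ell/2}/64$. ∎

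### 8.5 Estimation with Learned $\beta$

A *word of order $j$* is a scalar $d_0P^{t_j}\Delta P^{t_{j-1}}\cdots\Delta P^{t_0}r$, with fixed integers $t_0,\dots,t_j\ge0$. Words of order zero are known.

**Lemma 8.4.** *Under Assumption 3, if $j\ge1$ and $n\gg S^{1-1/j}$, every word of order $j$ has an estimator whose expected absolute error tends to zero uniformly over instances.*

*Proof.* Constants may depend on the word and on $\gamma,b,B$. Use $j+1$ folds of size $m=\lfloor n/(j+1)\rfloor$, and compute (1) on the first.

The population excess loss of $f$ in (1) is

$$
\mathbb E_\mu\big[f-\beta-\beta\log(f/\beta)\big]\ge\frac b{2B^2}\,\mathbb E_\mu(f-\beta)^2 .
$$

Hoeffding's maximal inequality thus gives $\mathbb E\|\hat\beta-\beta\|_{L^2(\mu)}^2=O(\sqrt{\log(2|\mathcal F|)/m})=o(1)$.

Choose $\eta\to0$ slowly enough that

$$
m^{-1}\big(1+S/(\eta m)\big)^{j-1}\to0 .\tag{10}
$$

Put $\tilde\beta=\hat\beta\,\mathbf 1\{d\ge\eta/S\}$, and let $U$ denote multiplication by $\tilde\beta/\beta$. The discarded states have $d$-mass at most $\eta$, so $\mathbb E\|\tilde\beta/\beta-1\|_{L^2(d)}^2\to0$.

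Condition on $\hat\beta$. On the other folds, form (3) with $\tilde\beta$ in place of $\beta$, so that $\mathbb E\hat\Delta_l=U\Delta$. Set $f_0=P^{t_0}r$ and $f_l=P^{t_l}\hat\Delta_lf_{l-1}$. The estimate is $d_0f_j$.

*Bias.* We have $d_0\le d/(1-\gamma)$, $dP\le d/\gamma$ and $(\Delta f)^2\le P(f^2)$. Hence $d_0$ is a bounded functional on $L^2(d)$, and $P,\Delta,U$ are bounded operators on both $L^2(d)$ and $L^\infty$. Replacing $U\Delta$ by $\Delta$ one factor at a time bounds the bias by $O(\|\tilde\beta/\beta-1\|_{L^2(d)})$.

*Variance.* Let $V_l=\max_x\mathbb Ef_l(x)^2$. Since $\mu\tilde\beta^2/d^2=O(S/\eta)$, independence of the folds gives

$$
V_l\le O\big(1+S/(\eta m)\big)\,V_{l-1}.
$$

Telescoping shows that

$$
d_0f_j-\mathbb E\,d_0f_j=\sum_{l=1}^j\mathbb E_d\big[g_l\cdot(\hat\Delta_l-U\Delta)f_{l-1}\big].
$$

Here $g_l$ is the density of $d_0P^{t_j}U\Delta\cdots U\Delta P^{t_l}$ relative to $d$. It is nonrandom given $\hat\beta$, and $\|g_l\|_{L^2(d)}=O(1)$.

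Given the earlier folds, the $l$th summand is a centered average of $m$ independent terms $\tilde\beta(x_i)g_l(x_i)(f_{l-1}(x_i')-Pf_{l-1}(x_i))$. Its variance is $O(V_{l-1}/m)$, which tends to zero by (10). ∎

### 8.6 Proof of Theorem 5.1

**Upper bounds.** The quantity $\mathbb E[r(x_t)L_k(t)]$ is a finite sum of words of order at most $k$. By Lemma 8.1, it differs from the real expected reward at time $t$ by at most

$$
\delta_t=\Big(\sum_{j>k}\binom tj\epsilon^{2j}\Big)^{1/2}.
$$

Only finitely many $t$ have $\delta_t<1$. For these $t$, estimate it by Lemma 8.4. For all other $t$, use the estimate zero. The discounted average of the estimates has risk at most $\mathbb E\min\{1,\delta_T\}+o(1)$.

If $\lambda<1$, use $\mathbb E\delta_T^2=\lambda^{2k+2}/(1-\lambda^2)$.

If $\lambda^2\ge1/2$, put $s=1/(2e\lambda^2)\le1/2$. Since $\delta_t^2\le e^{-(k+1)}(1+e\epsilon^2)^t$,

$$
\mathbb E\min\{1,\delta_T\}\le\mathbb E\delta_T^{2s}\le e^{-s(k+1)}\,\mathbb E(1+se\epsilon^2)^T=\frac{e^{-s(k+1)}}{1-se\lambda^2}=2e^{-s(k+1)} .
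$$

The stated bound follows from $2e<6$.

**Lower bounds.** Put $p=\max\{1/H,\epsilon^2\}$ and $\theta=\epsilon/\sqrt p$, both at most $1$. Take $N=\lfloor S/(2k+4)\rfloor$ chains with states $(u,j,s)$, where $1\le j\le k+2$ and $s=\pm1$. Start at $(u,1,+1)$ with $u$ uniform.

At a stage $j\le k+1$, the state stays fixed with probability $1-p$. For $y=\pm1$, it moves to $(u,j+1,sy)$ with probability

$$
p\,(1+\theta\sigma_{uj}y)/2 .
$$

The real environment has $\sigma_{uj}=\pm1$ and the simulator has $\sigma_{uj}=0$, so the divergence is $p\theta^2=\epsilon^2$. Stage $k+2$ is absorbing with reward $s$, and all other rewards are zero. Take $\mu=d$.

Each stage multiplies the expected discounted sign by $\psi\sigma_{uj}$, where

$$
\psi=\frac{\theta Hp}{1+Hp}=\begin{cases}\lambda/2,&\lambda\le1,\\ \lambda^2/(1+\lambda^2),&\lambda\ge1.\end{cases}
$$

Under prior $\pm$, draw the vectors $(\sigma_{uj})_{j\le k+1}$ independently and uniformly subject to $\prod_j\sigma_{uj}=\pm1$. Then $J=\pm\psi^{k+1}$.

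Any $k$ signs in one chain are uniform under both priors. The conditional data laws therefore agree unless some chain is sampled at least $k+1$ times. That event has probability at most $n^{k+1}/N^k=o(1)$. By (6), the risk is at least $\psi^{k+1}-o(1)$. Finally, $\psi\ge\lambda^2/(1+\lambda^2)\ge e^{-1/\lambda^2}$ in both cases. ∎

### 8.7 Proof of Theorem 5.2

Choose $k\ge1$ with $1-1/(k+1)>\alpha$. Choose distinct $t_0,\dots,t_k$ close enough to zero that $1/(1\pm t_i)\in[b,B]$.

The polynomials of degree at most $k$ that vanish at $-1$ form a $k$-dimensional space. So there are numbers $c_i$ with $\sum_i|c_i|=1$ and $\sum_ic_ig(t_i)=0$ for all such polynomials $g$. Moreover $\sum_ic_i\ne0$. Otherwise the identity would hold for every polynomial of degree at most $k$, forcing all $c_i=0$.

Take $N=\lfloor S/8\rfloor$ blocks. Each contains two chains of the kind in Section 8.6, with a single nonabsorbing stage. The initial chain is uniform among all $2N$ chains. In block $u$:

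- the first chain has sign $\sigma_u$ and data distribution $\mu=(1+t^{(u)})d$;
- the second agrees with the simulator and has $\mu=(1-t^{(u)})d$.

Every block has $\mu$-mass $1/N$. Under prior $\pm$, independently set $(t^{(u)},\sigma_u)=(t_i,\pm\operatorname{sign}c_i)$ with probability $|c_i|$.

Given its block, each outcome of one sample has probability $g(t)+\sigma(1+t)g'$, with $g$ affine and $g'$ a constant. A product of at most $k$ such factors equals $g_0(t)+\sigma g_1(t)$, where $\deg g_1\le k$ and $g_1(-1)=0$. Its expectation is the same under both priors. The data laws thus have total variation distance at most $n^{k+1}/N^k=o(1)$.

On the other hand, $J=\frac{\psi}{2N}\sum_u\sigma_u$ converges in mean to $\pm\frac\psi2\sum_ic_i$. Apply (6) and $\psi\ge\min\{\lambda,1\}/2$. ∎

### 8.8 Proof of Theorem 5.3

**Upper bound.** Expanding $G$ in (2) writes $J_j$ as a sum of words of order $j$ with fixed summable coefficients. Each word is bounded by $2^j$. By truncation and Lemma 8.4, the numbers $J_1,\dots,J_{2\rho}$ can be estimated with uniformly vanishing risk. We show that they determine $J$ stably.

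Factor $A=XY$ with inner dimension $\rho$, and put $M=YX$. Since $I-A=G(I-\gamma P_*)$, we have

$$
J=d_0(I-A)^{-1}q_0,\qquad\|A\|_\infty\le2H,\qquad\|(I-A)^{-1}\|_\infty\le1+2H .
$$

Every eigenvalue $\zeta$ of $M$ is zero or an eigenvalue of $A$. Hence $|\zeta|\le2H$ and $|1-\zeta|\ge(1+2H)^{-1}$.

Consider $\phi(z)=d_0X(I-zM)^{-1}Yq_0$. Its Taylor coefficients are $J_1,J_2,\dots$, and $\phi(1)=J-J_0$. It is a polynomial of degree less than $\rho$ divided by $\det(I-zM)$.

For two admissible real kernels with the same simulator, write $\phi-\phi'=g/f$, where $f$ is the product of the two determinants. The coefficients of $f$ have absolute sum at most $(1+2H)^{2\rho}$, and $|f(1)|\ge(1+2H)^{-2\rho}$. Since $\deg g<2\rho$, the polynomial $g$ is the truncation of the power series $f\cdot(\phi-\phi')$ below degree $2\rho$. Therefore

$$
|J-J'|\le(1+2H)^{4\rho}\sum_{j=1}^{2\rho}|J_j-J_j'| .\tag{11}
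$$

Choose an admissible kernel whose coefficients $J_1,\dots,J_{2\rho}$ are closest in $\ell_1$ to the estimates. One exists by compactness. Output its value. By (11), the risk tends to zero.

**Lower bound: instances.** Use states $(u,s)$, where $u\le N=\lfloor S/2\rfloor$ and $s=\pm1$. The reward is $s$, and the initial state is uniform among those with $s=1$. The simulator always jumps to a uniform state. Take $\mu=d$.

Let $\sigma_0\equiv1$, and let $\sigma_i(u)$, for $1\le i\le\rho$, be independent uniform signs. Set $\omega_i=1$ for $i<\rho$. The two hypotheses are $\omega_\rho=\pm1$. With $\theta=\epsilon/(4\rho)$, define

$$
P_*\big((v,s')\mid(u,s)\big)=\frac{1+\theta ss'\Phi(u,v)}{2N},
$$

$$
\Phi(u,v)=\sum_{i=1}^\rho\big(\sigma_{i-1}(u)+\sigma_i(u)\big)\big(\sigma_{i-1}(v)+\omega_i\sigma_i(v)\big).
$$

The mismatch has rank at most $\rho$. It satisfies Assumption 1 because $|\theta\Phi|\le\epsilon$.

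**The values differ.** Write $\Phi(u,v)=\sum_{i,j=0}^\rho (M_\pm)_{ij}\sigma_i(u)\sigma_j(v)$. The matrix $M_+$ is tridiagonal, with all entries on its three diagonals at least $1$. The matrix $M_-$ is obtained by negating its last column.

The Gram matrix $\Gamma=N^{-1}\sum_u\sigma(u)\sigma(u)^\top$ tends to the identity in probability. The expected reward at time $t$ is $\theta^t(\Gamma(M_\pm\Gamma)^t)_{00}$. By bounded convergence, $J$ converges in mean to

$$
(1-\gamma)\sum_t(\gamma\theta)^t(M_\pm^t)_{00}.
$$

Every difference $(M_+^t)_{00}-(M_-^t)_{00}$ is nonnegative. The walk $0,1,\dots,\rho,\dots,1,0$ contributes at least $2$ to it at $t=2\rho$. The two limits therefore differ by at least $2(1-\gamma)(\gamma\theta)^{2\rho}$.

**The data laws agree.** The sampled pairs $(u_e,v_e)$ are $n$ independent uniform edges on $N$ vertices. Ignore their directions. The expected number of cycles, including loops and double edges, is at most $\sum_{l\ge1}(2n/N)^l=o(1)$. The expected number of paths with $2\rho$ edges is $O(n^{2\rho}/N^{2\rho-1})=o(1)$. So with probability $1-o(1)$, the graph is a forest with no such path.

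Condition on such a graph and on the starting signs $s_e$. The likelihood of the products $y_e=s_es_e'$ is

$$
2^{-n}\,\mathbb E_\sigma\prod_e\big(1+\theta y_e\Phi(u_e,v_e)\big).
$$

Expand this product. A term selects some edges and assigns each an index pair $(i,j)$ with $|i-j|\le1$. Represent that choice by an edge between $(u_e,i)$ and $(v_e,j)$. The resulting graph is again a forest, and its paths project to paths of the same length.

The term has nonzero expectation only if every vertex with positive index has even degree. In that case all leaves have index $0$. If a vertex of index $\rho$ were used, it would lie on a path between two leaves. That path would have at least $2\rho$ edges, which is impossible.

No surviving term therefore involves $\omega_\rho$. The two data laws have total variation distance $o(1)$, and (6) completes the proof. ∎
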